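\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Null ranges in the dense range theorem]
{Null ranges in the dense range theorem for prox-bounded functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a bounded $C^1$ function $f$ on $\ell_2$ and $\lambda>0$, the range of $\nabla f+\lambda I$ is dense, and it is the whole space if $\nabla f$ is $\lambda$-Lipschitz. Given $L>\lambda$, we construct a bounded function with $L$-Lipschitz gradient for which this range generates a Gauss null cone. We then construct bounded functions for which the range is Haar null for every $\lambda\in{]0,L[}$, with an $L$-Lipschitz gradient, or for every $\lambda>0$, with a gradient that is H\"older continuous of all orders less than one.
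\end{abstract}


\maketitle

By the work of Minty \cite{Min62} and Moreau \cite{Mor65}, the operator $\partial f+\lambda I$ is onto for every $\lambda>0$ when $f$ is a proper lower semicontinuous convex function on a Hilbert space. Lassonde \cite[Proposition 2.2]{Las15} found a substitute which needs neither convexity nor reflexivity. If $f$ is a proper lower semicontinuous function on a Banach space, prox-bounded with threshold $\lambda_f$, then $\partial f+\lambda J$ has a dense range for every $\lambda>\lambda_f$. Here $J$ is the duality mapping and $\partial$ is, for instance, the Clarke subdifferential. From this he derived the Br{\o}ndsted-Rockafellar property of $\partial f$; see also Simons and Wang \cite{SW14}. In a Hilbert space the range is even residual \cite{Asp68,Ste78}, so one may hope that the inclusion $z\in\partial f(x)+\lambda x$ has a solution for almost every $z$. We show that it can have no solution for almost every $z$, even when $f$ is a bounded function with a Lipschitz gradient.

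Three kinds of earlier examples are close to ours. Simons and Wang \cite[Remark 4.6]{SW14} give the gradient of a quadratic form on $\ell_2$ for which the range is a proper dense subspace, but there $\lambda$ equals the threshold. Azagra and Jim\'enez-Sevilla \cite{AJ02} construct Lipschitz $C^1$ functions on $\ell_2$, among them bump functions, whose gradients generate a cone with empty interior. As regards measure, Matou\v{s}ek and Matou\v{s}kov\'a \cite{MM99} construct an equivalent norm on $\ell_2$ which is Fr\'echet differentiable only on a Gauss null set, and Duda \cite{Dud04} uses their work to show that nearest points need not exist almost everywhere. These last two results concern global extrema. To keep $z$ out of the range of $\nabla f+\lambda I$, one has to remove all the critical points of $f+(\lambda/2)\|\cdot\|^2-\la z,\cdot\ra$, local minima and saddle points included.

In the first section we fix $0<\lambda<L$ and construct a bounded function $f$ on $\ell_2$, with $L$-Lipschitz gradient, such that the cone generated by the range of $\nabla f+\lambda I$ is null for every nondegenerate Gaussian measure (Theorem \ref{gauss}). This yields a bump function which improves on that of \cite{AJ02} in two ways: its gradient is Lipschitz, and its cone of gradients is Gauss null. The construction rests on one explicit function, for which Stein's spherical maximal theorem controls all the critical points of all the linear perturbations.

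In the second section we make one function serve for a whole interval of values of $\lambda$, with the weaker notion of a Haar null set (Theorem \ref{haar}). The interval is $]0,L[$ with an $L$-Lipschitz gradient. It is $]0,\infty[$ with any prescribed modulus of continuity $\omega$ for the gradient such that $\omega(t)/t\to\infty$ as $t\to0$. Neither the condition $\lambda<L$ nor the condition on $\omega$ can be relaxed, and no such example is of class $C^2$.

\section{A range generating a Gauss null cone}

Throughout, $H$ is a real separable infinite-dimensional Hilbert space, identified with its dual, and $j=\frac12\|\cdot\|^2$, so that $J=\nabla j=I$. Derivatives are taken in the sense of Fr\'echet. We write $R(T)$ for the range of a mapping $T$ and $\Lip(T)$ for its Lipschitz constant. The \textit{threshold} of a function $f$ is the infimum $\lambda_f$ of the $\lambda>0$ for which $f+\lambda j$ is bounded below. Our examples are bounded and of class $C^1$, so $\lambda_f=0$ and the Clarke subdifferential reduces to $\nabla f$.

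A universally measurable set $N\subset H$ is \textit{Haar null} if some Borel probability measure vanishes on all the translates of $N$. It is \textit{Gauss null} if $\gamma(N)=0$ for every nondegenerate Gaussian measure $\gamma$, centered or not. Gauss null sets are Haar null, and Haar null sets have empty interior; see \cite[Chapter 6]{BL00}. The ranges and cones considered below are analytic sets, hence universally measurable.

\smallbreak
We first describe the basic function. Let $Y=L^2(\R^9)$. Lebesgue measure on $\R^9$ is denoted by $\vol$, and $g_a:=g(\cdot-a)$ for any function $g$ on $\R^9$. Put
$$
\phi(t):=(1+|t|^4)^{-3},\qquad \sigma(t):=\min(1,|t|),\qquad k:=\frac{\phi}{(1-\phi)^2}.
$$
Direct computation gives, with an absolute constant $C$,
\begin{equation}\label{weight}
\tfrac12\sigma^4\le 1-\phi\le 3\sigma^4,\qquad
|\nabla\phi|\le 12\sigma^3\phi,\qquad \|D^2\phi\|\le C\phi .
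\end{equation}
In particular $\log\phi$ is Lipschitz, so
\begin{equation}\label{shift}
|a-a'|\le1\ \Longrightarrow\ \phi_{a'}\le C\phi_a .
\end{equation}
The function $k$ is of order $|t|^{-8}$ at the origin and $|t|^{-12}$ at infinity. Hence $K:=\int k$ is finite.

Fix $\eps\in{]0,1/2]}$ and let $\beta:=\sqrt{\eps/(8K)}$. From now on, $c$ and $C$ denote positive constants which depend only on $\eps$ and may change from line to line. For $(a,y)\in\R^9\times Y$, define
$$
Q(a,y):=\int\phi_a\,(y-\beta)^2,\qquad h(a,y):=\tfrac16\bigl(1-Q(a,y)\bigr)_+^3 .
$$
The mapping $a\mapsto\phi_a$ is $C^\infty$ with values in $L^2\cap L^\infty$, and $\int\phi_a$ is constant. Expanding the square shows that $Q$ is $C^\infty$, so $h$ is $C^2$. With the notation
$$
v:=y-\beta,\qquad \mu:=\bigl(1-Q(a,y)\bigr)_+^2\in[0,1],
$$
we have
\begin{equation}\label{grad}
\nabla_yh(a,y)=-\mu\,\phi_av,\qquad \nabla_ah(a,y)=\frac\mu2\int(\nabla\phi)_a\,v^2 .
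\end{equation}
By (\ref{weight}) and the inequality $\|\phi_av\|^2\le Q$, the first two derivatives of $Q$ are bounded on $\{Q\le1\}$ by an absolute constant. Moreover,
$$
D^2_{yy}h=4(1-Q)_+\,(\phi_av)\otimes(\phi_av)-\mu\phi_a
$$
is the difference of two positive operators of norm at most one, the second being a multiplication operator. Thus, for an absolute constant $A$,
\begin{equation}\label{bounds}
0\le h\le A,\qquad \|\nabla h\|\le A,\qquad \|D^2h\|\le A,\qquad \|D^2_{yy}h\|\le1 .
\end{equation}

The use of a multiplication operator without eigenvalues to suppress critical points comes from Shkarin's counterexample to Rolle's theorem \cite{Shk92}. Here the operator moves with $a$, and we shall see that, for a given linear perturbation, critical points survive only for few values of $a$. This will be measured with the following result of Stein \cite{Ste76}.

\smallbreak
\textit{Spherical Maximal Theorem.} Let $n\ge3$ and $p>n/(n-1)$. For a Schwartz function $g$ on $\R^n$, let $g^\sharp(a)$ be the supremum over $r>0$ of the absolute value of the mean of $g$ on the sphere of center $a$ and radius $r$. Then $\|g^\sharp\|_p\le C_{n,p}\|g\|_p$.
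\smallbreak

For $w\in Y$, let $Sw(a)$ be the supremum of the means of $|w|$ on the annuli $\{t:r<|t-a|<r'\}$, $0<r<r'$, and let
$$
Mw(a):=Sw(a)+\Bigl(\int k_a\,w^2\Bigr)^{1/2}.
$$
For fixed $a$, this is a seminorm in $w$ with values in $[0,\infty]$. It is lower semicontinuous in $(a,w)$, since both terms are suprema of continuous functions (truncate $k$ for the second one). Furthermore,
\begin{equation}\label{max}
\int_{\R^9} Mw(a)^2\,da\le C\|w\|^2,\qquad\forall w\in Y.
\end{equation}
For the second term of $M$, this is Fubini's theorem. For the first, take nonnegative test functions $g_n$ converging to $|w|$ in $Y$. Then $Sw\le\liminf_n Sg_n\le\liminf_n g_n^\sharp$, and we apply Fatou's lemma and the Spherical Maximal Theorem.

\begin{proposition}\label{locate}
There is $c_0>0$, depending only on $\eps$, with the following property. Let $\lambda\in[\eps,1-\eps]$ and $w\in Y$, let $(a,y)$ be a solution of
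\begin{equation}\label{eq}
\nabla_yh(a,y)+\lambda y=w,
\end{equation}
and put $\tau:=|\mu-\lambda|$. Then $Mw(a')>c_0$ whenever $|a'-a|\le c_0\sqrt\tau$. In particular, $Mw(a)>c_0$.
\end{proposition}

\begin{proof}
By (\ref{grad}), equation (\ref{eq}) reads
\begin{equation}\label{mv}
mv=w-\lambda\beta\quad\mbox{a.e.},\qquad\mbox{where } m:=\lambda-\mu\phi_a .
\end{equation}

Suppose first that $\mu\le\lambda$. Then $Q\ge1-\sqrt\lambda\ge\eps/2$ and
$$
m\ge\max\bigl(\lambda(1-\phi_a),\tau\bigr).
$$
Writing $v=w/m-\lambda\beta/m$ and using the triangle inequality in $L^2(\phi_a\,dt)$, we get
$$
\sqrt{\eps/2}\le\sqrt Q\le\Bigl(\int\frac{\phi_aw^2}{m^2}\Bigr)^{1/2}+\beta\sqrt K .
$$
By the choice of $\beta$, it follows that $\int\phi_aw^2/m^2\ge\eps/8$. Let $|a'-a|\le\sqrt\tau$. Since $\sigma_{a'}\le\sigma_a+\sqrt\tau$ and $\tau\le1$, (\ref{weight}) gives
$$
1-\phi_{a'}\le C(\sigma_a^4+\tau^2)\le Cm .
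$$
Together with (\ref{shift}), this yields $\phi_a/m^2\le Ck_{a'}$. Hence $Mw(a')\ge c$.

\smallbreak
Suppose now that $\mu>\lambda$. Then $Q<1$, and $m$ vanishes on the sphere $|t-a|=r$, where $r>0$ is defined by $(1+r^4)^{-3}=\lambda/\mu$. Since $\lambda/\mu\ge\eps$, we have $r\le C$. Also, $\tau=\mu(1-\lambda/\mu)\le3r^4$ by (\ref{weight}). Let $\delta:=\eta r^2$, where $\eta>0$ depends only on $\eps$ and is small enough to ensure $\delta\le r/2$. Given $a'$ with $|a'-a|\le\delta$, consider the annulus
$$
\Gamma:=\{t: r-\delta<|t-a'|<r+\delta\},\qquad \vol(\Gamma)\ge cr^8\delta .
$$
For $t\in\Gamma$ we have $\bigl||t-a|-r\bigr|\le2\delta\le r$. So $\phi_a(t)\ge c$ and, by (\ref{weight}), $|m(t)|\le Cr^3\delta$. From (\ref{mv}) we derive
$$
\frac1{\vol(\Gamma)}\int_\Gamma(w-\lambda\beta)^2
\le\frac{Cr^6\delta^2}{r^8\delta}\int_\Gamma\phi_av^2\le C\eta ,
$$
with $C$ independent of $\eta$. We decrease $\eta$ so that $C\eta\le(\eps\beta/2)^2$. By the Cauchy-Schwarz inequality, the mean of $|w|$ on $\Gamma$ is then at least $\lambda\beta-\eps\beta/2$. Thus $Mw(a')\ge\eps\beta/2$ whenever $|a'-a|\le\delta$. Since $\delta\ge\eta\sqrt{\tau/3}$, a small enough $c_0$ works in both cases.
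\end{proof}

We now superpose copies of $h$ at smaller and smaller scales, all governed by the same finite-dimensional variable.

\begin{theorem}\label{gauss}
Let $0<\lambda<L$. There is a bounded Lipschitz $C^1$ function $f:H\to\R$ with $\Lip(\nabla f)\le L$ such that the cone
$$
\{\,t(\nabla f(x)+\lambda x): t\in\R,\ x\in H\,\}
$$
is Gauss null.
\end{theorem}

\begin{proof}
Multiplying $f$ by a constant, we may assume that $\lambda=1$. Choose $\ell>1$ and $\eta\in{]0,1[}$ with $(\ell+\eta)/(1-\eta)\le L$. Then choose $\eps$ with $1/\ell\in[\eps,1-\eps]$, and let $h$ be the corresponding function.

We take $H=\R^{10}\times W$, where $W$ is the $\ell_2$-sum of countably many copies of $Y$. For $u=(u_0,\dots,u_9)$ with $u_0\ne0$, let $\pi(u):=(u_1,\dots,u_9)/u_0$. For $n\ge1$, let $\pi_n:\R^{10}\to\R^9$ be a compactly supported $C^\infty$ mapping equal to $\pi$ on $\{u:|u_0|\ge1/n,\ |u|\le n\}$. With numbers $s_n\in{]0,2^{-n}]}$ to be chosen, set
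$$
G(u,y):=\ell\sum_{n\ge1}s_n^4\,h\Bigl(\frac{\pi_n(u)}{s_n},\frac{y_n}{s_n^2}\Bigr),\qquad (u,y)\in H.
$$
By (\ref{bounds}), the $n$th term, its gradient and its second derivatives $D^2_{uu}$ and $D^2_{uy}$ are bounded by $C_ns_n$, where $C_n$ does not depend on $s_n$. Its derivative $D^2_{yy}$ has norm at most $\ell$ and acts only on the $n$th copy of $Y$. Choose the $s_n$ so that $\sum C_ns_n\le\eta/2$. The Hessian of each partial sum then differs by at most $\eta$ from an operator of norm at most $\ell$ acting on $W$ alone. Passing to the limit, we find that $G$ is a bounded Lipschitz $C^1$ function with
$$
\Lip(\nabla_uG)\le\eta,\qquad \Lip(\nabla G)\le\ell+\eta .
$$
Consequently, $\Theta(u,y):=(u-\nabla_uG(u,y),y)$ is a bijection of $H$ and $\Lip(\Theta^{-1})\le(1-\eta)^{-1}$.

For $x=(a,y)\in\R^{10}\times W$, define
$$
f(x):=\max_{u\in\R^{10}}\Phi(u,x),\qquad \Phi(u,x):=G(u,y)-\tfrac12|u-a|^2 .
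$$
The function $\Phi(\cdot,x)$ is strictly concave, and its maximum is attained at the point $u(x)$ given by $(u(x),y)=\Theta^{-1}(x)$. Clearly $0\le f\le\sup G$. We have
$$
\Phi(u(x),x')-\Phi(u(x),x)\le f(x')-f(x)\le\Phi(u(x'),x')-\Phi(u(x'),x).
$$
Since $u(\cdot)$ and $\nabla_x\Phi$ are Lipschitz, both bounds are of the form $\la\nabla_x\Phi(u(x),x),x'-x\ra+O(\|x'-x\|^2)$. Hence $f$ is differentiable and
$$
\nabla f(x)=\bigl(u(x)-a,\nabla_yG(u(x),y)\bigr)=\nabla G(\Theta^{-1}(x)).
$$
So $\nabla f$ is bounded and $\Lip(\nabla f)\le L$.

\smallbreak
Next we locate the range of $\nabla f+I$. By the last formula, each of its points has the form $(u,w)$ with $w=y+\nabla_yG(u,y)$, that is,
$$
\frac{w_n}{\ell s_n^2}=\nabla_yh\Bigl(\frac{\pi_n(u)}{s_n},\frac{y_n}{s_n^2}\Bigr)+\frac1\ell\,\frac{y_n}{s_n^2},\qquad\forall n\ge1 .
$$
Proposition \ref{locate} gives
\begin{equation}\label{large}
Mw_n\bigl(\pi_n(u)/s_n\bigr)>c_0s_n^2,\qquad\forall n\ge1 .
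\end{equation}
For $w\in W$ and $b\in\R^9$, put
$$
Pw(b):=\Bigl(\sum_{n\ge1}s_n^{-9}\,Mw_n(b/s_n)^2\Bigr)^{1/2}.
$$
Like $M$, this is an extended-valued seminorm in $w$, lower semicontinuous in $(b,w)$. By (\ref{max}) and a change of variables, $\int Pw(b)^2\,db\le C\|w\|^2$. Thus
\begin{equation}\label{finite}
\forall w\in W,\qquad Pw<\infty\ \mbox{ almost everywhere on }\R^9 .
\end{equation}
On the other hand, if $(u,w)$ satisfies (\ref{large}) and $u_0\ne0$, the $n$th term of the series $Pw(\pi(u))^2$ exceeds $c_0^2s_n^{-5}$ for large $n$. Therefore $R(\nabla f+I)$ is contained in the Borel set
$$
Z:=\{(u,w): u_0=0\}\cup\{(u,w): u_0\ne0,\ Pw(\pi(u))=\infty\},
$$
which is stable under multiplication by real numbers.

\smallbreak
It remains to see that $Z$ is Gauss null. Let $(u,w)$ be a random vector in $H$ with a nondegenerate Gaussian law. The covariance matrix of $u$ is invertible. So $u_0\ne0$ almost surely, $\pi(u)$ has a density, and linear regression provides fixed vectors $e_0,\dots,e_9\in W$ such that $\tilde w:=w-\sum_iu_ie_i$ is uncorrelated with $u$, hence independent of $u$. We have
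$$
Pw(\pi(u))\le P\tilde w(\pi(u))+\sum_{i=0}^9|u_i|\,Pe_i(\pi(u)).
$$
By (\ref{finite}), independence and Fubini's theorem, each term on the right is almost surely finite. Thus $(u,w)\notin Z$ almost surely.
\end{proof}

A \textit{bump function} is a nonzero function with bounded support. Here is the announced improvement of the bump function of \cite{AJ02}.

\begin{corollary}\label{bump}
There is a bump function $g:H\to\R$ with Lipschitz gradient such that the cone $\{t\nabla g(x):t\in\R,\ x\in H\}$ is Gauss null.
\end{corollary}

\begin{proof}
Take $f$ from Theorem \ref{gauss} with $\lambda=1$, and let $g:=\theta\circ(f+j)$, where $\theta$ is a compactly supported $C^\infty$ function on $\R$ with $\theta(f(0))=1$. Since $f$ is bounded, $g$ is a bump function. Its gradient $\theta'(f+j)\,(\nabla f+I)$ is Lipschitz on bounded sets and vanishes outside a ball, so it is Lipschitz. Its values lie in the cone of Theorem \ref{gauss}.
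\end{proof}

\section{Extension to an interval of parameters}

The maximization in $u$ used above is adapted to a single value of $\lambda$: it makes the variable which governs the weights equal to the first component of $\nabla f+\lambda I$. To treat an interval of values, we work with $h$ directly. The first component then involves the term $\nabla_ah(a,y)$. As $y$ need not be determined by $a$ and $w$, this term could spread a small set of points $a$ over a large set. The next estimate prevents this.

\begin{proposition}\label{displace}
Let $\lambda\in[\eps,1-\eps]$ and $w\in Y$. Let $(a,y)$ and $(a',y')$ be two solutions of {\rm(\ref{eq})}, and let $\tau$ and $\tau'$ be the corresponding numbers defined in Proposition \ref{locate}. Then
$$
|\nabla_ah(a,y)-\nabla_ah(a',y')|\le C\bigl(|a-a'|+\sqrt\tau+\sqrt{\tau'}\bigr).
$$
\end{proposition}

\begin{proof}
We mark with a prime the objects attached to $(a',y')$, and we let
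$$
d:=|a-a'|+\sqrt\tau+\sqrt{\tau'},\qquad V:=|v|+|v'| .
$$
Since $\nabla h$ is bounded, we may assume that $d<\sqrt\eps$. Then $\tau,\tau'<\lambda$, so $\mu,\mu'>0$ and $Q,Q'<1$. In view of (\ref{shift}),
\begin{equation}\label{V}
\int\phi_aV^2\le C .
\end{equation}
By (\ref{mv}), $mv=m'v'$. Since $m=\lambda(1-\phi_a)+(\lambda-\mu)\phi_a$, this can be written as
$$
\lambda(1-\phi_a)(v-v')=(m'-m)v'+(\mu-\lambda)\phi_a(v-v').
$$
We have $|\mu-\mu'|\le\tau+\tau'\le d^2$, while Taylor's formula and (\ref{weight}) give $|\phi_a-\phi_{a'}|\le C(d\sigma_a^3+d^2)$. Hence $|m'-m|\le C(d\sigma_a^3+d^2)$, and
$$
\sigma_a^4\,|v-v'|\le C(d\sigma_a^3+d^2)V .
$$
We deduce that
\begin{equation}\label{diff}
\sigma_a^3\,|v-v'|\le CdV\quad\mbox{a.e.}
\end{equation}
Indeed, where $\sigma_a>d$ we divide the preceding inequality by $\sigma_a$, and where $\sigma_a\le d$ we use $|v-v'|\le V$. Now, by (\ref{grad}), twice the difference to be estimated equals
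$$
\int\mu\,(\nabla\phi)_a\,(v^2-v'^2)+\int\bigl(\mu(\nabla\phi)_a-\mu'(\nabla\phi)_{a'}\bigr)v'^2 .
$$
Both integrands are bounded in norm by $Cd\,\phi_aV^2$. For the first, this follows from (\ref{weight}) and (\ref{diff}). For the second, it follows from (\ref{weight}), (\ref{shift}) and $|\mu-\mu'|\le d^2$. We conclude with (\ref{V}).
\end{proof}

Propositions \ref{locate} and \ref{displace} together bound the nine-dimensional sections of the range. The strategy of producing null sets from dense sets with small finite-dimensional sections is that of Preiss and Ti\v{s}er \cite{PT95} and of \cite{MM99}.

\begin{proposition}\label{sections}
For every $\eps\in{]0,1/2]}$ there are a constant $C_\eps$ and a $C^2$ function $F:\R^9\times Y\to[0,A]$, with $\|\nabla F\|\le A$ and $\Lip(\nabla F)\le1+\eps$, such that for all $\lambda\in[\eps,1-\eps]$ and $w\in Y$,
$$
\vol\{u\in\R^9:(u,w)\in R(\nabla F+\lambda I)\}\le C_\eps\|w\|^2 .
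$$
\end{proposition}

\begin{proof}
Let $F(a,y):=h(\kappa a,y)$, where $\kappa\in{]0,1]}$ is fixed with $2A\kappa\le\eps$. The bounds on $F$ and $\nabla F$ follow from (\ref{bounds}). The set to be measured consists of the points
$$
u(a,y):=\lambda\kappa^{-1}a+\kappa\nabla_ah(a,y),
$$
where $(a,y)$ runs through the solutions of (\ref{eq}). We may assume that there is at least one solution.

The set $\Omega:=\{Mw>c_0\}$ is open, and $\vol(\Omega)\le C\|w\|^2$ by (\ref{max}). By Proposition \ref{locate}, every solution satisfies
$$
a\in\Omega\qquad\mbox{and}\qquad c_0\sqrt\tau\le\dist(a,\R^9\setminus\Omega).
$$
By Whitney's decomposition \cite[Chapter VI, Theorem 1]{Ste70}, $\Omega$ is a countable union of closed cubes $D_i$ with disjoint interiors such that $\dist(D_i,\R^9\setminus\Omega)\le4\diam D_i$. For a solution with $a\in D_i$, we thus have $c_0\sqrt\tau\le5\diam D_i$. By Proposition \ref{displace}, the points $u(a,y)$ coming from these solutions form a set of diameter at most $C\diam D_i$, hence of outer measure at most $C\vol(D_i)$. Summing over $i$ gives the result.
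\end{proof}

Our second main result is obtained by placing rescaled copies of these functions on mutually orthogonal subspaces.

\begin{theorem}\label{haar}
{\rm(a)} For every $L>0$ there is a bounded Lipschitz $C^1$ function $f:H\to\R$ with $\Lip(\nabla f)\le L$ such that $R(\nabla f+\lambda I)$ is Haar null for every $\lambda\in{]0,L[}$.

{\rm(b)} Let $\omega:{]0,\infty[}\to{]0,\infty[}$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a bounded Lipschitz $C^1$ function $f:H\to\R$ with
\begin{equation}\label{modulus}
\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|),\qquad\forall x\ne x',
\end{equation}
such that $R(\nabla f+\lambda I)$ is Haar null for every $\lambda>0$.
\end{theorem}

\begin{proof}
We take for $H$ the $\ell_2$-sum of countably many copies of $\R^9\times Y$. For $n\ge1$, let $F_n$ and $C_n$ be given by Proposition \ref{sections} for $\eps_n:=2^{-n}$. Put $L_n:=L/(1+\eps_n)$ in case (a) and $L_n:=n$ in case (b). Each $\lambda$ allowed in the statement satisfies
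\begin{equation}\label{eventually}
\lambda/L_n\in[\eps_n,1-\eps_n]\quad\mbox{for all large } n.
\end{equation}
Choose $s_n\in{]0,2^{-n}]}$ such that $2^{9n}C_ns_n^7\to0$. In case (b), pick $t_n>0$ such that $2nt\le2^{-n}\omega(t)$ for $0<t\le t_n$, and require also that $2As_n\le2^{-n}\omega(t_n)$. Define
$$
f(x):=\sum_{n\ge1}\frac{s_n^2}{L_n}\,F_n\Bigl(\frac{L_nx_n}{s_n}\Bigr).
$$
This series and the series of gradients converge uniformly, so $f$ is bounded, Lipschitz and $C^1$. The $n$th component of $\nabla f(x)$ is $s_n\nabla F_n(L_nx_n/s_n)$. In case (a), it is an $L$-Lipschitz function of $x_n$, so $\Lip(\nabla f)\le L$. In case (b), its values at two points at distance $t$ differ by at most $\min(2nt,2As_n)\le2^{-n}\omega(t)$, which gives (\ref{modulus}).

If $z\in R(\nabla f+\lambda I)$, the expression of $\nabla f$ shows that
$$
z_n/s_n\in R\bigl(\nabla F_n+(\lambda/L_n)I\bigr),\qquad\forall n\ge1 .
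$$
Let $\nu$ be the law of the random vector $((\xi_n,0))_n\in H$, where the $\xi_n$ are independent and $\xi_n$ is uniformly distributed on $[0,2^{-n}]^9$. Fix $z=((u_n,w_n))_n\in H$. For large $n$, (\ref{eventually}) and Proposition \ref{sections} give
\begin{align*}
\nu\bigl(R(\nabla f+\lambda I)-z\bigr)
&\le\mathbb{P}\Bigl[\Bigl(\frac{u_n+\xi_n}{s_n},\frac{w_n}{s_n}\Bigr)\in R\bigl(\nabla F_n+(\lambda/L_n)I\bigr)\Bigr]\\
&\le2^{9n}s_n^9\,C_n\|w_n/s_n\|^2\le2^{9n}C_ns_n^7\|z\|^2 .
\end{align*}
Letting $n\to\infty$, we see that $\nu$ vanishes on every translate of $R(\nabla f+\lambda I)$.
\end{proof}

The measure $\nu$ does not depend on $\lambda$. With $\omega(t)=t\log(e/t)$ for $t\le1$ and $\omega(t)=1$ for $t\ge1$, part (b) provides a gradient which is H\"older continuous of every order less than one.

We finally check that the hypotheses of Theorems \ref{gauss} and \ref{haar} cannot be relaxed. The arguments are standard. They use the following form of the results of Asplund \cite{Asp68} and Stegall \cite{Ste78}: if $g:H\to\R$ is continuous and bounded below, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then $g-\la z,\cdot\ra$ attains its minimum for a residual set of $z\in H$.

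\begin{proposition}\label{sharp}
Let $f:H\to\R$ be a bounded $C^1$ function.

{\rm(i)} If $\lambda>0$ and $\Lip(\nabla f)\le\lambda$, then $R(\nabla f+\lambda I)=H$.

{\rm(ii)} If {\rm(\ref{modulus})} holds for a nondecreasing $\omega$ with $\liminf_{t\to0}\omega(t)/t<\infty$, then $R(\nabla f+\lambda I)=H$ for all large $\lambda$.

{\rm(iii)} If $f$ is $C^2$, then $R(\nabla f+\lambda I)$ contains a dense open set for every $\lambda>0$. In particular, it is not Haar null.
\end{proposition}

\begin{proof}
(i) The operator $\nabla f+\lambda I$ is monotone. So, for every $z$, the function $f+\lambda j-\la z,\cdot\ra$ is convex, continuous and coercive, and it attains its minimum.

(ii) Cutting a segment into pieces of length at most $t$, we obtain
$$
\|\nabla f(x)-\nabla f(x')\|\le(\|x-x'\|+t)\,\omega(t)/t .
$$
Hence $\nabla f$ is Lipschitz, and (i) applies.

(iii) Let $z\in H$ and let $\lambda_n\in[\lambda/2,\lambda[$ tend to $\lambda$. Choose $z_n\to z$ such that $f+\lambda_nj-\la z_n,\cdot\ra$ attains its minimum at some $x_n$. Comparison with the value at $0$ shows that $(x_n)$ is bounded. We have $\nabla f(x_n)+\lambda_nx_n=z_n$ and $D^2f(x_n)+\lambda I\ge(\lambda-\lambda_n)I$. By the inverse function theorem, $z_n+(\lambda-\lambda_n)x_n$ is interior to $R(\nabla f+\lambda I)$, and these points tend to $z$.
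\end{proof}

\noindent{\it Final remark.}
The domain of the resolvent $(I+\lambda^{-1}\nabla f)^{-1}$ is $\lambda^{-1}R(\nabla f+\lambda I)$. For the function of Theorem \ref{haar}\,(a), this domain is the whole space when $\lambda\ge L$, and it is residual but Haar null as soon as $0<\lambda<L$. For the function of Theorem \ref{haar}\,(b), whatever the step size, the first step of the proximal point method is possible only from a Haar null set of starting points, even if any stationary point of the subproblem is accepted. We do not know whether ``Haar null'' can be replaced by ``Gauss null'' in Theorem \ref{haar}.

\end{document}
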